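# Integration over Voronoi Partitions: Exact Algorithms, Typical Data, and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Voronoi partition model describes how a discrete response depends on a point of $\mathbb R^d$. Centers are drawn from $n$ candidate sites, and each Voronoi cell receives its own Dirichlet-multinomial. The average over center sets is usually estimated by Markov chain Monte Carlo, without error bounds. We give algorithms with guarantees, for a fixed dimension and a fixed number of response values. In the plane, the sum over all sets of $\ell$ centers can be computed exactly in $(nm)^{O(\sqrt\ell)}$ operations for any $m$ records. In any dimension $d\ge2$, if the sites are sampled from a bounded density on the unit cube, the sum over all center sets can be computed exactly in time $2^{O(n^{1-1/d})}$, up to a polynomial factor and with high probability. Under the Exponential Time Hypothesis, the exponent $\sqrt\ell$ is optimal, and arbitrary sites in three dimensions admit no subexponential algorithm. Data generated by the model are much easier. Suppose the sites are uniform Poisson covariates, each is a center independently, and the mean cell size exceeds a constant. Then, however many cells there are, we can approximate the marginal likelihood to small relative error and sample the posterior approximately in quasi-polynomial time. In the plane the time is polynomial for each fixed mean cell size above that constant.

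## 1. Introduction

Partition models gain statistical power by letting many values of an explanatory variable $x$ share one distribution for the response $y$. The partition is unknown, so prediction and model comparison require a sum over partitions. Koivisto and Sood (2005) gave two exact algorithms for this sum when $x$ is discrete. They left open whether exact techniques apply when $x$ is continuous, as in the models of Denison et al. (2002).

Those models partition the covariate space by a Voronoi tessellation. They have been used for image segmentation (Green, 1995), disease mapping (Denison & Holmes, 2001), and seismic tomography (Bodin & Sambridge, 2009). The standard computational tool is reversible jump Markov chain Monte Carlo, which gives no bound on the error of a finite run. On the line, cells are intervals and dynamic programming applies (cf. Barry & Hartigan, 1992). In higher dimensions the cells constrain one another, so the sum does not have the product form needed by the discrete algorithms or by subset convolution (Kohonen & Corander, 2016).

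We ask when the sum over Voronoi partitions can be computed with a guarantee. The centers come from a finite set of $n$ sites, such as the observed covariates or a grid. For $m$ records and $\ell$ centers we obtain the following bounds, with polynomial factors omitted.

| Setting | Output | Time | Excluded under ETH |
|---|---|---|---|
| $d=2$, any input | exact | $(nm)^{O(\sqrt\ell)}$ | exponent $o(\sqrt\ell)$ |
| evenly spread sites | exact | $2^{O(n^{1-1/d}\log^2n)}$ | $2^{o(n^{1-1/d})}$ |
| sites from a bounded density, any responses | exact | $2^{O(n^{1-1/d})}$ with high probability | |
| $d\ge3$, any input | exact | $\binom n\ell$, by enumeration | $2^{o(n)}$, exponent $o(\ell)$ |
| model-generated data, uniform Poisson sites, mean cell size above a constant | factor $1\pm\varepsilon$ with probability $1-\varepsilon$ | $\exp O(\log^{d+1}(n/\varepsilon))$ | |
| the same, with $d=2$ and fixed mean cell size | the same | $(n/\varepsilon)^{O(1)}$ | |

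Earlier algorithms for planar Voronoi diagrams solve *optimization* problems in time $n^{O(\sqrt\ell)}$ by guessing separators (Marx & Pilipczuk, 2015; Cohen-Addad et al., 2018; Biniaz et al., 2018). See arXiv:2612.26377 for recent work on $k$-means. A diagram has many separators, so these methods overcount when used for summation. The closest counting result is that of Marx and Miltzow (2016), who count annotated triangulations on all $n$ given points in time $n^{O(\sqrt n)}$. Our planar algorithm uses their ideas of layers, canonical paths, and recorded layer sizes. It also sums over the choice of vertices, with an exponent that depends only on the number chosen. We know of no earlier guarantee of comparable speed for the Bayesian sum.

As an example, let $x$ be a place of residence and $y$ a disease status. Comparing a spatial model with one of constant risk requires summing over all ways to draw the risk regions. If the study area grows while regions keep their typical population, the number of regions grows linearly with the data. Section 5 gives a polynomial-time algorithm in this regime, under the sampling assumptions stated there.

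Sections 2 and 3 define the model. Section 4 gives the exact algorithms, Section 5 treats model-generated data, and Section 6 proves the lower bounds. Section 7 discusses limitations.

## 2. Preliminaries

The data are records $(x[t],y[t])$, $t=1,\dots,m$, with $x[t]\in\mathbb R^d$ and $y[t]\in\{1,\dots,r\}$. Both $d\ge2$ and $r\ge2$ are constants. For worst-case bounds the input is rational and has length $L$. For random real inputs we count arithmetic operations and comparisons.

Suppose the records in a set $S$ share a parameter $\lambda\sim\mathrm{Dirichlet}(\alpha_1,\dots,\alpha_r)$. Their responses then have probability

$$w(S)=\mathrm E\prod_{t\in S}\lambda_{y[t]}=\frac{\Gamma(\alpha)}{\Gamma(\alpha+|S|)}\prod_{k=1}^r\frac{\Gamma(\alpha_k+M_k)}{\Gamma(\alpha_k)},\tag{1}$$

where $\alpha=\sum_k\alpha_k$ and $M_k$ counts the records in $S$ with response $k$.

The product inside the expectation is a polynomial of degree at most $m$ in each of $\lambda_1,\dots,\lambda_{r-1}$. Interpolating it on $\Lambda=\{0,\dots,m\}^{r-1}$ gives the exact identity

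$$w(S)=\sum_{\lambda\in\Lambda}\omega(\lambda)\prod_{t\in S}\lambda_{y[t]},\qquad \lambda_r=1-\sum_{k<r}\lambda_k.\tag{2}$$

Here $\omega(\lambda)$ is the expectation of a Lagrange basis polynomial. It is a possibly negative rational number, computable in polynomial time.

We use three standard consequences of the Exponential Time Hypothesis (ETH), where $f$ is any computable function (Cygan et al., 2015, Chapter 14):

- 3-coloring of graphs with $O(k)$ vertices and edges has no $2^{o(k)}$ algorithm.
- $k$-Clique on $N$ vertices has no $f(k)N^{o(k)}$ algorithm.
- Grid Tiling on a $k\times k$ grid with $N$ values has no $f(k)N^{o(k)}$ algorithm. This problem is defined in Section 6.

## 3. Voronoi Partition Models

Let $T\subset\mathbb R^d$ be a set of $n\ge2$ *sites*. Given a set of *centers* $C\subseteq T$, each record goes to its nearest center, with ties resolved in favor of the lexicographically largest. Write $S_c(C)$ for the records that go to $c$. The cells have independent parameters, so

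$$p(\mathbf y\mid\mathbf x,C)=\prod_{c\in C}w(S_c(C)).$$

If $C$ is empty, all records form one cell.

**Definition 3.1** *A prior on center sets is* site-wise modular *if $p(C)=\nu(|C|)\prod_{c\in C}\gamma_c$ for some nonnegative numbers $\nu(\ell)$ and $\gamma_c$.*

One example includes each site independently. Another draws $\ell$ from any distribution and then takes a uniform $\ell$-subset. Under a site-wise modular prior, the marginal likelihood is $Z=\sum_\ell\nu(\ell)Z_\ell$, where $Z_0$ is given by (1) and

$$Z_\ell=\sum_{C\subseteq T,\ |C|=\ell}\ \prod_{c\in C}\gamma_c\,w(S_c(C)),\qquad \ell\ge1.\tag{3}$$

Predictive probabilities are ratios of such sums. Posterior samples can be drawn by deciding the sites one at a time. To exclude a site, set its $\gamma_c$ to zero. To force a set $A$ into $C$, multiply its $\gamma_c$ by an indeterminate and extract the coefficient of degree $|A|$.

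## 4. Two Exact Algorithms

The *band-wise algorithm* works in the plane and cuts the unknown Delaunay triangulation into shallow bands. The *site-wise algorithm* works in any dimension and decides the sites from left to right.

### 4.1. The Band-Wise Algorithm

We first solve a more general problem. Let $T$ lie inside a triangle $\Delta$ with counterclockwise corners $o,o',o''$. Number these $n+3$ points, and assume that no three are collinear.

A *labeled triangulation* is a triangulation of $\Delta$ whose vertices are the corners and some of the sites, with a label from a finite set $\Sigma$ on each vertex and edge. Its weight is the product of $\psi$ over its triangles, where $\psi$ is a given function from labeled triangles to a commutative ring. It uses $\ell$ sites exactly when it has $2\ell+1$ triangles.

The *depth* of a vertex is its graph distance from $o$. The *parent* of $v\ne o$ is its neighbor with the lexicographically least pair (depth, number).

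The first lemma uses canonical paths as in Alvarez et al. (2015), arranged along the tour of a spanning tree as in Mullin (1967).

**Lemma 4.1** *For $D\ge1$, the total weight of the labeled triangulations with a given number of triangles and all depths at most $D$ can be computed in $(n|\Sigma|)^{O(D)}$ operations.*

**Proof:** A *stalk* is a path that starts at $o$ and has at most $D$ segments, with labels on its points and segments. Its *rank* is the pair (length, number of its endpoint). Let $p^-$ be the stalk $p$ without its last step. Stalks $p,p'$ with distinct endpoints are *compatible* if

$$\operatorname{rank}(p^-)\le\operatorname{rank}(p')\quad\text{and}\quad \operatorname{rank}(p'^-)\le\operatorname{rank}(p).$$

A condition is omitted if the shortened stalk does not exist.

Let $p,p'$ end at $u,v$, and let $e$ be a label for $uv$. Define $g_j(p,e,p')$ as follows. It is zero if the stalks are incompatible. If one stalk extends the other by the segment $uv$ with label $e$, set $g_0=1$ and $g_j=0$ for $j>0$. Otherwise set $g_0=0$ and

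$$g_j(p,e,p')=\sum\psi(uvz)\,g_{j'}(p,e',p'')\,g_{j''}(p'',e'',p').\tag{4}$$

The sum is over $j'+j''=j-1$, labels $e',e''$, and stalks $p''$ whose endpoint $z$ lies to the left of $u\to v$. The triangle takes its labels from the stalks and from $e,e',e''$.

We output the sum of $g_j((o,o'),e,(o,o''))$ over all labels. There are $(n|\Sigma|)^{O(D)}$ stalks, which gives the time bound.

Expanding (4) writes the output as a sum over binary trees, called *derivations*, with a triangle at each inner node. We show that they correspond bijectively to the required triangulations.

Read the leaves of a derivation in order. They transform $(o,o')$ into $(o,o'')$ by pushing and popping single steps. Each push is matched with a pop of the same step, except for one pop of $o'$ and one push of $o''$.

Orient all triangles counterclockwise. Pair the sides at matched leaves, and pair the two sides at which a triangle meets a child triangle. Paired sides are opposite copies of one segment, with equal labels and equal stalks at their ends. The unpaired sides form $\partial\Delta$. Adding winding numbers shows that the triangles cover almost every point of $\Delta$ once and nothing outside it. Since no three points are collinear, they form a triangulation.

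The triangles around a vertex are linked by paired sides, so each vertex has a single stalk. The last step of that stalk is pushed or popped at some leaf. It is therefore an edge of the triangulation, with the correct label, and the shortened stalk belongs to its other end. Hence stalk length is at least depth. By compatibility, lengths differ by at most one across an edge, so length equals depth. Compatibility now also forces every stalk to follow parents. Thus the labeled triangulation determines all stalks, and then determines the derivation from the root down.

Conversely, take a labeled triangulation with depths at most $D$. Its parent edges form a spanning tree containing $oo'$ and $oo''$. The duals of the other edges form a spanning tree of the faces, attached to the outer face through $o'o''$. This dual tree is a derivation that uses each triangle once. □

We remove the depth restriction by the shifting technique of Baker (1994), choosing the shift canonically.

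**Proposition 4.2** *For $1\le\ell\le n$, the total weight of the labeled triangulations that use $\ell$ sites can be computed in $(n|\Sigma|)^{O(\sqrt\ell)}$ operations.*

**Proof:** *Recording depths.* Extend each vertex label by a claimed depth and parent, with depth zero and no parent at $o$. Give a triangle weight zero unless each of its vertices $v\ne o$, with claimed parent $u$, passes three tests:

1. The ray from $v$ through $u$ avoids the interior of the triangle.
2. If $u$ is a vertex of the triangle, its claimed depth is one less than that of $v$.
3. The other two vertices have (depth, number) at least $(\operatorname{depth}(v)-1,\operatorname{number}(u))$.

The first test forces $vu$ to be an edge. The others then force all claims to be true. So every triangulation has exactly one extension that passes all tests.

*Bands.* The *level* of a triangle is the least depth of its vertices. Adjacent triangles differ in level by at most one. Put $B=\lceil\sqrt\ell\rceil$, and for $0\le i<B$ let $N_i$ count the triangles of level $i$ modulo $B$. The *offset* of the triangulation is the least $i$ that minimizes $N_i$.

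For a given $i$, the *band* of a triangle is $\lceil(\text{level}-i)/B\rceil$. The *skeleton* consists of $\partial\Delta$ and the edges between different bands. It includes their labels, the labels of their endpoints, and the band of each of its faces. Every inner skeleton edge borders a triangle counted by $N_i$. Thus the skeleton has $O(\sqrt\ell)$ edges when $i$ is the offset.

Enumerate $i$ and all $(n|\Sigma|)^{O(\sqrt\ell)}$ candidate skeletons of this size, requiring different bands on the two sides of each inner edge. For each candidate we sum over the triangulations that have this skeleton for $i$, multiplying the weight of a triangle of level $h$ by an indeterminate $z_{h\bmod B}$. We then add up the coefficients of the monomials of degree $2\ell+1$ whose first smallest exponent is that of $z_i$. This counts every triangulation exactly once. Polynomials truncated at degree $2\ell+1$ have at most $(2\ell+2)^B$ coefficients.

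*Summing for one skeleton.* Let $\Omega_b$ be the closed union of the faces in band $b$. A *filling* of $\Omega_b$ is a labeled triangulation of that region which agrees with the skeleton labels and whose triangles all claim band $b$. Fillings of different regions meet only on the skeleton. The required sum is therefore the product, over $b$, of the total weight of the fillings of $\Omega_b$.

Let $V$ be the vertex set of the skeleton. Extend the skeleton to a labeled triangulation $\sigma$ on $V$. Complete each filling of $\Omega_b$ by the triangles of $\sigma$ outside $\Omega_b$. These completions are described by a new triangle weight: admissible triangles inside $\Omega_b$ keep their weight, the labeled triangles of $\sigma$ outside it get weight one, and all others get zero. Apply Lemma 4.1 to this weight with $D=2|V|+B$, summing over all numbers of triangles.

It remains to check that the depth bound discards no filling that occurs in a full triangulation $\tau$ passing the tests. Let $h$ be the least nonnegative level assigned to band $b$. In the completion, any vertex reaches $o$ in three stages.

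- A vertex outside $\Omega_b$ reaches $\Omega_b$ along at most $|V|$ edges of $\sigma$. Each of these edges has an end outside $\Omega_b$, so it belongs to the completion.
- Suppose a vertex of $\Omega_b$ has depth $h'>h$ in $\tau$. The triangles on its parent edge have level $h'-1$, so they lie in band $b$. Hence at most $B$ parent steps lead to a vertex $v$ of depth $h$.
- If $h>0$, the parent path from $v$ to $o$ lies in the union of the lower bands. Then $v\in V$. That union consists of triangles of $\sigma$, so at most $|V|$ of their edges join $v$ to $o$.

The total length is at most $D=O(\sqrt\ell)$. □

**Theorem 4.3** *For $d=2$ and any sites, data, and site-wise modular prior, $Z_\ell$ can be computed exactly in time $(nm)^{O(\sqrt\ell)}L^{O(1)}$.*

**Proof:** Choose $\Delta$ so large that it contains all sites and records, and each record is farther from the corners than from any site.

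We first remove degeneracies. Shift all records by $(\eta,\eta^2)$ for a small $\eta>0$. This resolves distance ties according to our rule. Next perturb the sites so that, among the sites and corners, no two have equal height, no three are collinear, and no four are cocircular. Finally, move the records off all lines spanned by sites and circumcenters. Each move avoids polynomially many curves, and can be made with polynomial precision without changing any record's ordering of the sites.

Label each edge by the opposite vertices of its adjacent triangles, with a fixed symbol for the outer face. Each triangle checks that its own vertices are named correctly and that its inner edges are locally Delaunay. By Delaunay's lemma, exactly one triangulation survives for each $C$, namely the Delaunay triangulation of $C\cup\{o,o',o''\}$.

Also label each center $c$ by some $\lambda_c\in\Lambda$, and give the corners a fixed label. Charge the factor $\gamma_c\omega(\lambda_c)$ to the triangle entered by the rightward ray from $c$.

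The Voronoi cell of $c$ is tiled by triangles $cqq'$, one for each Delaunay edge $cc'$, where $q,q'$ are the circumcenters on the two sides of that edge. Charge the factor $\prod_{x[t]\in cqq'}\lambda_{c,y[t]}$ to the Delaunay triangle on the left of $c\to c'$. Its labels determine this factor.

By (2), summing over the labels $\lambda_c$ gives the term of $C$ in (3). Now apply Proposition 4.2 with $|\Sigma|=(nm)^{O(1)}$. After clearing the denominators of $\psi$, all intermediate integers have polynomial length. □

### 4.2. The Site-Wise Algorithm

The second algorithm does not use the form (1). Here $w$ may be any function of the records in a cell that is computable in polynomial time.

A closed ball, possibly of radius zero, is *$A$-empty* if its interior avoids $A$. Let $H_s=\{x:x_1\ge s\}$. The next notion is the set of sites on the beach line of Fortune (1987).

**Definition 4.1** *For a finite set $A\subset\{x:x_1\le s\}$, the* front *$\varphi_s(A)$ consists of the points of $A$ that lie on the boundary of an $A$-empty ball meeting $H_s$.*

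For fixed $d$, fronts are computable in polynomial time, since membership is a system of polynomial inequalities in a bounded number of variables.

**Lemma 4.4** *A ball that meets $H_s$ is $A$-empty if and only if it is $\varphi_s(A)$-empty. Consequently $\varphi_{s'}(A\cup X)=\varphi_{s'}(\varphi_s(A)\cup X)$ for $s'\ge s$ and finite $X\subset\{x:x_1\le s'\}$.*

**Proof:** Suppose the ball is not $A$-empty. Shrink it homothetically toward one of its points in $H_s$ until it first becomes $A$-empty. A last point of $A$ to leave the interior belongs to $\varphi_s(A)$, and it was interior to the original ball. This proves the first claim.

It follows that $A\cup X$ and $\varphi_s(A)\cup X$ have the same empty balls meeting $H_{s'}$. Any point of $A$ on such a ball belongs to $\varphi_s(A)$, which gives the second claim. □

Sort the sites $c_1,\dots,c_n$ by their first coordinates $s_1\le\dots\le s_n$. For a center set $C$, let $\chi_i$ indicate whether $c_i\in C$, and put $F_i=\varphi_{s_i}(C\cap\{c_1,\dots,c_i\})$. Define $G_i$ symmetrically from $C\cap\{c_i,\dots,c_n\}$, and set $F_0=G_{n+1}=\emptyset$.

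By Lemma 4.4, the pair $(F_{i-1},\chi_i)$ determines $F_i$, and $(G_{i+1},\chi_i)$ determines $G_i$. Moreover, if $c_i\in C$, its cell is determined by $F_{i-1}$ and $G_{i+1}$. Indeed, the ball centered at a record and passing through $c_i$ meets both relevant half-spaces. The two fronts decide whether it is empty, and if it is, they contain every other center on its boundary.

Build a layered graph whose layer $i$ consists of all pairs of a possible $F_i$ and a possible $G_{i+1}$. Each triple $(F_{i-1},\chi_i,G_{i+1})$ gives an arc from $(F_{i-1},G_i)$ to $(F_i,G_{i+1})$. Its weight is $\gamma_{c_i}w(S_{c_i})$ if $\chi_i=1$, and one otherwise.

A bit string determines the $F_i$ from the left and the $G_i$ from the right. So paths through all layers correspond bijectively to center sets. Summing path weights while counting centers yields every $Z_\ell$. The time is a polynomial times $\Phi^2$, where $\Phi$ is the number of sets that can occur as some $F_i$ or $G_i$.

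Call $T\subset[0,1]^d$ *evenly spread* if every cube of side $n^{-1/d}$ contains $O(1)$ sites.

**Lemma 4.5** *(a) If $T$ is evenly spread, then $\Phi\le2^{O(n^{1-1/d}\log^2n)}$. (b) If the sites are independent draws from a bounded density on $[0,1]^d$, then $\mathrm E\,\Phi\le2^{O(n^{1-1/d})}$.*

**Proof:** Put $\delta=n^{-1/d}$. Restrict $s$ to one of $O(1/\delta)$ intervals of length $\delta$, and consider a front $\varphi_s(A)$. Its points within $2\delta$ of $H_s$ lie in a fixed slab of width $3\delta$.

Every other point $c$ of the front has distance in $[2\rho,4\rho)$ from $H_s$, for some $\rho=2^i\delta\le1$ with $i\ge0$. Its empty ball has radius at least $\rho$. Shrink this ball toward $c$ to radius $\rho$, and choose $z\in(\rho/\sqrt d)\mathbb Z^d$ within $\rho/2$ of the new center. Assign $c$ to the *piece* $(\rho,z)$. There are $O(\rho^{1-d})$ possible pieces at scale $\rho$, and $\rho/2\le|c-z|\le3\rho/2$.

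Apply inversion in the sphere with center $z$ and radius $\rho$. Since $z$ is interior to the empty ball, the image of $A$ lies in a ball that has the image of $c$ on its boundary. Hence the points of each piece are in convex position after inversion. On the annulus containing the piece, inversion distorts distances by a bounded factor.

(a) The boundary of a convex set of diameter $O(\rho)$ is covered by $O((\rho/\delta)^{d-1})$ balls of radius $\delta$. So each scale contributes $O(\delta^{1-d})$ sites, as does the slab. A front therefore has $O(n^{1-1/d}\log n)$ sites, and the bound follows.

(b) By a theorem of Bárány (2001), $j$ independent uniform points in a $d$-dimensional ball are in convex position with probability at most $(c_dj^{-2/(d-1)})^j$. Thus $j$ given sites can form the piece $(\rho,z)$ with probability at most $(O(\rho^d)j^{-2/(d-1)})^j$.

Different pieces use disjoint, hence independent, sites. The expected number of fronts is therefore at most a product with the factor $\exp O(n\delta)$ for the slab and the factor

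$$1+\sum_{j\ge1}\frac{n^j}{j!}\Big(O(\rho^d)\,j^{-2/(d-1)}\Big)^j\le\exp O\Big((n\rho^d)^{(d-1)/(d+1)}\Big)$$

for each possible piece. The exponents of the pieces add up to a constant times

$$\sum_\rho\rho^{1-d}(n\rho^d)^{(d-1)/(d+1)}\le n^{1-1/d}\sum_{i\ge0}2^{-i(d-1)/(d+1)}=O(n^{1-1/d}).\qquad\square$$

Markov's inequality now gives the following result.

**Theorem 4.6** *For any site-wise modular prior and any cell weight computable in polynomial time, the site-wise algorithm computes all $Z_\ell$ exactly. Up to a polynomial factor, its time is $2^{O(n^{1-1/d}\log^2n)}$ for evenly spread sites. For sites drawn independently from a bounded density on $[0,1]^d$, its time is $2^{O(n^{1-1/d})}$ with probability at least $1-2^{-n^{1-1/d}}$, simultaneously for all data.*

## 5. Model-Generated Data

We now assume that the model is correct. The covariates form a homogeneous Poisson process on a cube $Q$, with $\bar n\ge2$ points on average, and they also serve as the sites. Each site is a center independently with a known probability $\pi$, so the mean cell size is about $1/\pi$. Cell parameters and responses are drawn as in Sections 2 and 3.

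**Theorem 5.1** *Fix $d\ge2$, $r\ge2$, and the Dirichlet hyperparameters. There is a $\pi_0>0$ such that, for data generated as above with any $\pi\le\pi_0$ and for any $0<\varepsilon<1/2$, a randomized algorithm outputs*

- *a center set whose distribution has expected total variation distance at most $\varepsilon$ from the posterior, and*
- *a number $\hat Z$ such that $|\hat Z/Z-1|\le\varepsilon$ with probability at least $1-\varepsilon$ over the data and the algorithm.*

*It uses $\exp O(\log^{d+1}(\bar n/\varepsilon))$ operations, uniformly in $\pi$. If $d=2$ and $\pi$ is fixed, $(\bar n/\varepsilon)^{O(1)}$ operations suffice, with an exponent depending on $\pi$.*

The proof has two steps. Nearby records identify most centers exactly. Regions of identified centers then separate the remaining uncertainty into small parts.

Let $\kappa_0\ge1$ be a constant to be chosen. Rescale $Q$ and divide it into unit cubes, called *blocks*, so that the expected number $\kappa$ of centers in a block lies in $[\kappa_0,2^d\kappa_0]$. If $\pi\bar n<\kappa_0$, use a single block; the two lemmas below are then not needed.

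Distances between blocks are measured in the maximum norm on their indices. For a block or set of blocks $K$, let $K^j$ be the union of the blocks within distance $j$ of $K$. Write $C_b=C\cap b$.

A block is *dense* if each of its $(10d)^d$ equal subcubes contains a center. Every point of a dense block is within $1/10$ of a center. Since cells are convex, we obtain the following fact.

$(\ast)$ If all points of $Q$ within $3/10$ of a point $z$ lie in dense blocks, then any cell containing $z$, restricted to $Q$, lies within $2/10$ of $z$.

Attach to each covariate independent marks giving its center status, its parameter, and the random number that generates its response.

**Lemma 5.2** *For each $\delta>0$ there are $\kappa_0$ and $\pi_0$ with the following property for all $\pi\le\pi_0$. Every block $b$ has an estimator $\hat C_b$ that uses only the records in $b^1$, and an event of probability at least $1-\delta$ determined by the marked points in $b^2$, on which $b$ is dense and $\hat C_b=C_b$.*

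**Proof:** Let $\xi$ list the centers in $b^2$ with their parameters. Call $\xi$ *regular* if all blocks of $b^2$ are dense, the centers are in general position and avoid $\partial b$, and the numbers $\lambda_{c,1}$ are distinct. For large $\kappa_0$ this has probability at least $1-\delta/3$.

Given the number of centers, the law of $\xi$ depends on neither $\pi$ nor $\kappa$. Also, $b^2$ has only finitely many possible shapes relative to $b$. So we can fix a compact set $\mathcal X$ of regular configurations, of bounded size and independent of $\pi$ and $\kappa$, with probability at least $1-2\delta/3$.

For $\xi\in\mathcal X$ and $x\in b^1$, let $f_\xi(x)=\lambda_{c,1}$, where $c$ is the center of $\xi$ nearest to $x$. By density, this is the probability of response 1 at $x$ whatever happens outside $b^2$.

*Claim.* There is a constant $A$ such that, for all $\xi,\xi'\in\mathcal X$, each center of $\xi$ in $b$ is within $A\|f_\xi-f_{\xi'}\|^2$ of a center of $\xi'$. The norm is that of $L^2(b^1)$.

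Suppose not. Then there are $\xi_i\to\xi$ and $\xi_i'\to\xi'$ in $\mathcal X$, and centers $c_i\to c\in b$ of $\xi_i$, such that $c_i$ is farther than $i\eta_i$ from all centers of $\xi_i'$, where $\eta_i=\|f_{\xi_i}-f_{\xi_i'}\|^2$. Distances are bounded, so $\eta_i\to0$ and $f_\xi=f_{\xi'}$ almost everywhere. Since the parameters are distinct, $\xi$ and $\xi'$ cut $b^1$ into the same cells.

We use the reflection argument for recovering centers from cells (cf. Ash & Bolker, 1985). A cell containing the midpoint of $b$ is a polytope inside $b$. Let $c_0$ be its center in $\xi$, and choose two of its vertices $v,v'$ not collinear with $c_0$. Take all facets at $v$ and $v'$, together with the facets along a chain of adjacent cells in $b^1$ from $c_0$ to $c$. The two centers at each facet are mirror images in its hyperplane. This is a linear system for the centers.

The system has a unique solution. At $v$, exactly $d+1$ cells meet, and every two share a facet. Any solution therefore places their centers on a simplex, possibly collapsed to a point, whose edges are parallel to those of the true simplex. The two simplices are homothetic, and the reflection conditions force the homothety to fix $v$. Hence the solution puts $c_0$ on the line $vc_0$. It likewise puts it on the line $v'c_0$. This fixes $c_0$, and the reflections fix the rest.

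Thus $\xi$ and $\xi'$ have the same centers for these cells. Now fix a small ball around an interior point of one of the chosen facets. For large $i$, the functions $f_{\xi_i}$ and $f_{\xi_i'}$ differ by at least a constant on the part of this ball between their two bisectors. That part has volume $O(\eta_i)$, so the normalized coefficients of the bisectors differ by $O(\eta_i)$. The linear systems for $\xi_i$ and $\xi_i'$ therefore differ by $O(\eta_i)$ and converge to an injective system. Their solutions differ by $O(\eta_i)$, a contradiction. This proves the claim.

To define the estimator, consider the members of $\mathcal X$ whose centers in $b$ are observed covariates. Choose $\hat\xi$ among them to minimize, within an additive 1,

$$\sum_{x[t]\in b^1}\big(\mathbf 1\{y[t]=1\}-f_{\hat\xi}(x[t])\big)^2.$$

Let $\hat C_b$ be its centers in $b$. If there is no such member, let $\hat C_b=\emptyset$.

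Condition on a true $\xi\in\mathcal X$, which is one of the candidates. The $O(1)$ records at centers change the sum by $O(1)$. Given their number $N$, the other records are independent and identically distributed, and $N=\Theta(1/\pi)$ with probability tending to one as $\pi\to0$.

The functions $f_{\xi'}$ form a bounded class of finite pseudo-dimension. For such a class, with probability tending to one, every member has excess squared risk at most twice its empirical excess risk plus $O(N^{-1}\log N)$ (Györfi et al., 2002, Theorems 9.4 and 11.4). Hence $\|f_{\hat\xi}-f_\xi\|^2=O(\pi\log(1/\pi))$.

Apply the claim in both directions. By compactness, centers stay a fixed distance from $\partial b$ and from one another. So $\hat C_b$ and $C_b$ match within distance $O(\pi\log(1/\pi))$. Both sets consist of covariates. The probability that some true center has another covariate this close is

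$$O\big(\pi^{-1}(\pi\log(1/\pi))^d\big),$$

which tends to zero because $d\ge2$. All bounds are uniform in $\xi$ and $\kappa$, so a small $\pi_0$ completes the proof. □

Order the blocks. Fix a block $b$, an integer $R\ge5$, and the *window* $W=b^R$. Let $I$ consist of all covariates, the responses in $W$, and the centers in the earlier blocks of $W$. Let $I^*$ consist of all data and the centers in all earlier blocks.

The next proof adapts the two-copy exchange argument of van den Berg (1993). Its key point is that each posterior copy has, unconditionally, the law of the model.

**Lemma 5.3** *For suitable $\kappa_0$ and $\pi_0$, the expected total variation distance between $p(C_b\mid I)$ and $p(C_b\mid I^*)$ is $O(e^{-R})$.*

**Proof:** Draw two copies $(C,\mathbf y)$ and $(C',\mathbf y')$ independently given $I$. In each copy, call a block *good* if it is dense and its estimator is correct, and *bad* otherwise. Let $K$ consist of $b$ and all blocks reachable from $b$ by steps of length at most two onto blocks that are bad in at least one copy. Let $\mathcal E$ be the event $K^3\subseteq W$.

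If $\mathcal E$ fails, there is such a path through $j=\lfloor(R-3)/2\rfloor$ distinct blocks other than $b$. At least half of them are bad in the same copy. Of these, at least $j/(2\cdot9^d)$ are at mutual distance five or more, so their events from Lemma 5.2 are independent. Hence

$$\Pr(\mathcal E^c)\le2\Big(2\cdot5^d\,\delta^{1/(2\cdot9^d)}\Big)^j=O(e^{-R})$$

for a sufficiently small constant $\delta$.

On $\mathcal E$, exchange the centers of the two copies within $K$, leaving the responses unchanged. The estimators for blocks of $K^2$ use only shared data. The exchange therefore swaps the good and bad statuses within $K$ and leaves $K$ unchanged, so it is an involution. It also respects $I$.

We show that it preserves probability. The product of the two priors is unchanged. On $K^2\setminus K$, all blocks are good in both copies, so the four center sets before and after the exchange coincide there and are dense. Let $\partial$ be the boundary of $K^1$ relative to $Q$. By $(\ast)$, the cells meeting $\partial$ are the same for all four sets.

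The segment from a point to its nearest center lies in one cell. If it crosses $\partial$, the center is within $1/10$ of the crossing. So points of $K^1$ have their nearest center in $K^2$, and the other points have theirs outside $K$. The exchange thus swaps the cells lying wholly inside $K^1$ and preserves all others. The swapped cells contain only shared responses, so the product of the likelihoods is unchanged too.

Extend the exchange by the identity outside $\mathcal E$. Let $J$ be the centers and responses of the first copy outside $W$. On $\mathcal E$, the exchange takes $(C_b,J)$ to $(C_b',J)$. Since $C_b'$ is independent of $J$ given $I$,

$$\mathrm E\,\big\|p(C_b\mid I,J)-p(C_b\mid I)\big\|_{\mathrm{TV}}\le\Pr(\mathcal E^c).$$

Finally, $I^*$ determines $I$ and is determined by $(I,J)$. Convexity of total variation gives the lemma. □

**Proof of Theorem 5.1:** Put $W^+=b^{4dR}$. Let $\mathcal A$ be the event that $W^+$ has at most $k$ centers and that $W$ either equals $Q$ or contains a center. Poisson tail bounds give $\Pr(\mathcal A^c)=O(e^{-R})$ for a suitable $k=O(R^d)$.

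On $\mathcal A$, every record in $W$ has its nearest center, if any, in $W^+$. So $p(C_b\mid I,\mathcal A)$ can be computed by enumerating the sets of at most $k$ sites in $W^+$. Its expected distance from $p(C_b\mid I)$ is at most $\Pr(\mathcal A^c)$.

The algorithm visits the blocks in order and draws $C_b$ from $p(C_b\mid I,\mathcal A)$, using its own earlier draws in $I$. If this distribution is undefined, it takes $C_b=\emptyset$. Let $q(C)$ be the product of the probabilities used.

Couple this procedure with exact sequential sampling up to their first disagreement. By Lemma 5.3, the expected total variation distance between $q$ and the posterior is $O(\bar ne^{-R})$. Choose $R=O(\log(\bar n/\varepsilon))$ to make it at most $\varepsilon^2/4$.

Using the identity behind the estimator of Chib (1995), output

$$\hat Z=\frac{p(C)\,p(\mathbf y\mid\mathbf x,C)}{q(C)}=Z\,\frac{p(C\mid\mathbf x,\mathbf y)}{q(C)}.$$

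Then $\mathrm E|\hat Z/Z-1|\le\varepsilon^2/2$, so the relative error exceeds $\varepsilon$ with probability at most $\varepsilon/2$.

There are at most $2\bar n/\varepsilon$ sites, except with probability $\varepsilon/2$. Enumeration then takes $\exp O(\log^{d+1}(\bar n/\varepsilon))$ operations.

For $d=2$ and fixed $\pi$, replace enumeration by the site-wise algorithm on $W^+$. Prescribed centers restrict its bits, and $\mathcal A$ requires only a counter and a flag. Except with probability $O(e^{-R})$, the region $W^+$ has $O(R^2)$ sites. Given their number, they are uniform on a rectangle of bounded aspect ratio. Lemma 4.5(b) and Markov's inequality bound the work by $2^{O(R)}$ per block, again except with probability $O(e^{-R})$. This is polynomial in $\bar n/\varepsilon$.

In either case we stop if the time bound is exceeded, which adds at most $\varepsilon/2$ to the errors. □

## 6. Lower Bounds

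For arbitrary responses, even crude approximation is hard.

**Theorem 6.1** *Let $r=2$, $\alpha_1=\alpha_2=1$, and $\gamma_c=1$, and let $T$ be the set of distinct observed covariates. Under ETH, no deterministic algorithm approximates $Z_\ell$ within a factor $2^n$ in time*

*(a) $f(\ell)L^{o(\sqrt\ell)}$ for $d=2$;*

*(b) $2^{o(n^{1-1/d})}L^{O(1)}$ for evenly spread sites, for any fixed $d\ge2$;*

*(c) $f(\ell)L^{o(\ell)}$ or $2^{o(n)}L^{O(1)}$, for any fixed $d\ge3$.*

Cohen-Addad et al. (2018) found a similar jump between two and three dimensions for clustering with penalties. Grid reductions for geometric problems are developed by Marx and Sidiropoulos (2014). We must also handle the fact that every point added to enforce a constraint becomes a possible center.

**Definition 6.1** *A* probe system *has distinct anchors $a_1,\dots,a_\ell\in\mathbb Q^d$, each with a color in $\{1,2\}$ and a finite nonempty set $U_v\subset\mathbb Q^d$. A* probe *$(v,w,p,\theta)$ consists of two anchors of different colors, a rational point $p$ equidistant from them and farther from all other anchors, and a rational threshold. A choice of vectors $u_v\in U_v$* passes *the probe if*

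$$\langle p-a_v,u_v\rangle-\langle p-a_w,u_w\rangle>\theta.\tag{5}$$

*We require that equality never occurs in (5), and that each anchor shares probes with at least two others.*

**Lemma 6.2** *From a probe system one can construct, in polynomial time, a two-colored set $T$ with the following property: some $\ell$ centers from $T$ split $T$ into monochromatic cells if and only if some choice passes all probes. The set consists of $|U_v|$ points near each anchor and at most three near each probe.*

**Proof:** For each probed pair of anchors, add a *guard*, a point on their bisector near one of their probes. Call the anchors, probe points, and guards *base points*.

All strict inequalities survive small perturbations. First perturb the anchors so that different pairs have different bisectors. Then place the other base points, one at a time, on their new bisectors. Do this so that all base points are distinct and the only two base points equidistant from a guard are its own anchors. Each placement must avoid polynomially many spheres and hyperplanes. By also avoiding mirror images of earlier points, we ensure that none of these hyperplanes is the bisector in use. Polynomial precision suffices.

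For a large $M_0$ and then a small $\eta$, both of polynomial bit length, let $T$ contain:

- the points $a_v+\eta u$ for $u\in U_v$, with the color of $a_v$;
- for each probe, the point $p+\eta\theta(a_w-a_v)/|a_w-a_v|^2$, with the color of $a_v$;
- for each guard $e$, the points $e\pm\eta M_0(a_w-a_v)$, each with the color of its nearer anchor.

Suppose the centers are $a_v+\eta u_v$. At the point made for a probe, the squared distance to center $w$ minus that to center $v$ is

$$2\eta\big(\langle p-a_v,u_v\rangle-\langle p-a_w,u_w\rangle-\theta\big)+O(\eta^2).$$

So this point goes to a center of its own color exactly when the probe is passed. All other points go to centers of their own color.

Now let $C$ be any set of $\ell$ centers with monochromatic cells. The two points of a guard $e$ go to centers of different colors. For small $\eta$, the base points of these centers must be equidistant from $e$. So they are the anchors of $e$, or they coincide. If they coincide, they are a guard, since only guards carry both colors. The bisector of that guard must pass through $e$, so the guard is $e$ itself.

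Thus, for each probed pair, either both anchors have a center nearby or both guard points are centers. If $s$ anchors have no center nearby, at least $s$ probed pairs involve them. Then $\ell=|C|\ge(\ell-s)+2s$, so $s=0$. Hence $C$ has the form considered above. □

**Proof of Theorem 6.1:** Turn each point of $T$ into $M=n^3$ records, with its color as the response. If there is a monochromatic partition, (1) gives $Z_\ell\ge(m+1)^{-\ell}$. Otherwise every center set has a cell of weight at most $\binom{2M}M^{-1}\le2^{-M}$, so $Z_\ell\le2^{n-M}$. For large $n$, an approximation within a factor $2^n$ separates the two cases. It remains to build probe systems.

(a) Consider the following *grid problem*. Each point $v$ of a cubic box in $\mathbb Z^d$ has a list of integer vectors, and some grid edges are marked. We must choose a vector $u_v$ from each list so that $u_{v,i}=u_{v+e_i,i}$ on every marked edge $\{v,v+e_i\}$. For $d=2$ with all edges marked, this is Grid Tiling.

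Use the grid points as anchors, colored by parity, and negate the vectors at odd points. At the midpoint of an edge, the left side of (5) equals $\pm(u_{v,i}-u_{v+e_i,i})/2$ in terms of the original vectors. Two probes, in opposite orders and with threshold $-1/4$, therefore force equality. On unmarked edges use probes that are always passed. A $k\times k$ instance gives $\ell=k^2$, which proves (a).

(b) Take a 3-coloring instance with $O(k^{d-1})$ vertices and at most $k^{d-1}/2$ edges. Make one token for each end of each edge. Place the tokens along a Hamiltonian path of $\{1,\dots,k\}^{d-1}$, with the tokens of each vertex consecutive. In a second arrangement, make the two tokens of each edge adjacent.

Any permutation of this grid is a product of $O(k)$ rounds of disjoint adjacent swaps (Alon et al., 1994). Use the round as a $d$th coordinate, and let each point store the colors at its position before and after the round. Require equal colors for each vertex at the start and different colors for each edge at the end. This expresses 3-coloring by unary and nearest-neighbor constraints, over a constant domain, on a grid of side $O(k)$.

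To reach the grid problem, scale by five. Replace each edge in direction $i$ by the path with moves $2e_i,e_j,e_i,-e_j,2e_i$, where $j$ follows $i$ cyclically. These paths are internally disjoint; mark their edges. Original points and path points hold one value in all coordinates, except at the first corner of each path. There the list enforces the constraint between coordinates $i$ and $j$. Unused points get the list $\{0\}$.

The construction in (a) now gives $n=\Theta(k^d)$ sites, with $O(1)$ in each unit cube. They are evenly spread after rescaling, which proves (b).

(c) It suffices to treat $d=3$. For $1\le i,j\le k$, take anchors $a_i=(i,0,-H)$ of color 1 and $b_j=(0,j,H)$ of color 2. Let values range over $\{\beta,2\beta,\dots,N\beta\}$, where $\beta=1/(3N)$. Represent the value $s$ at $a_i$ by $(2s,0,-s^2/H)$, and the value $t$ at $b_j$ by $(0,-2t,-t^2/H)$.

To forbid the value pair $(\sigma,\tau)$ at $(a_i,b_j)$, take the point $p=(i+\sigma,j+\tau,z)$ on their bisector. These are its only nearest anchors, and $z=O(k^2/H)$. With $b_j$ first, the left side of (5) is

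$$(s-\sigma)^2+(t-\tau)^2-\sigma^2-\tau^2+\frac zH(s^2-t^2).$$

For a polynomially large $H$, the threshold $\beta^2/2-\sigma^2-\tau^2$ excludes exactly $(s,t)=(\sigma,\tau)$. So we can impose any relation on each pair $(a_i,b_j)$. Add probes that are always passed wherever Definition 6.1 requires them.

Require equal values at $a_i$ and $b_i$. If the values are the vertices of a graph and we require adjacency whenever $i\ne j$, we obtain $k$-Clique with $\ell=2k$. If the values are three colors and we require different colors along the edges of a graph on $\{1,\dots,k\}$ with $O(k)$ edges, we obtain 3-coloring with $n=O(k)$. Both bounds follow. □

## 7. Discussion

Exact techniques do apply to continuous covariates when the centers come from a finite set, and their reach depends on geometry. In the plane, integration achieves the same square-root exponent as optimization, and this is optimal under ETH. From three dimensions on, subexponential time requires an assumption on the input, and evenly spread or random sites suffice. For evenly spread sites our exponent is optimal up to logarithmic factors. We have not proved a matching lower bound for random sites.

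The larger gain comes from assuming that the data follow the model. Under the conditions of Theorem 5.1, the cost is quasi-polynomial whatever the number of cells. Unlike the exact algorithms, this guarantee holds with high probability over the data and does not certify an individual run.

The results are asymptotic, and we have not implemented the algorithms. The constant $\pi_0$ comes from a compactness argument and is not explicit. Our theorems also do not cover centers that vary continuously. It remains open whether Theorem 5.1 holds for every $\pi$, whether it tolerates a misspecified response model, and whether its running time can be made polynomial for $d\ge3$.
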